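\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dN}{\mathbb{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Ramsey's Theorem and Tychonoff's Theorem\\
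for Arbitrary Discrete-Time Filtrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the stochastic version of Ramsey's problem, pairs of bounded stopping times are colored with finitely many colors. The color is random, is known at the first of the two times, and depends on the times locally. Shmaya and Solan (2004) found a sequence of stopping times whose consecutive pairs share a color with probability close to $1$, and asked whether this can be achieved for all pairs. The answer was known only in a countable setting.

We answer the question affirmatively for every discrete-time filtration. The result holds for $r$-tuples and for Borel colorings of infinite sequences, and so extends the Galvin--Prikry theorem. Its finite form holds with a bound on the stopping times that does not depend on the probability space.

The proofs rest on a Tychonoff theorem for filtrations, which produces cluster points in probability for sets of adapted processes that are stable under pasting. The same theorem yields exact equilibria, without public randomization, in discrete-time games with any set of agents, compact convex metrizable action sets, and payoffs that are forward-looking, continuous in probability, and quasi-concave.
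\end{abstract}

\noindent\textbf{Keywords:} Ramsey's theorem, stopping times, conditional compactness, equilibrium.

\medskip
\noindent\textbf{MSC2020 Classification:} Primary: 60G40, 05D10. Secondary: 91A15, 91A55, 54D30.

\section{Introduction}

Ramsey's theorem \cite{Ramsey} states that when the pairs of natural numbers are colored with finitely many colors, all pairs in some infinite set receive the same color. In the stochastic version of the problem, the numbers are replaced by the bounded stopping times of a discrete-time filtration. The color of a pair $\sigma<\tau$ is a random variable that is known at stage $\sigma$. It is \emph{consistent}: it is not affected by changing the two stopping times on an event that has been ruled out by that stage.

The problem comes from the theory of stopping games. \cite{SSV03} applied Ramsey's theorem to deterministic two-player stopping games. To treat general filtrations, Shmaya and Solan \cite[Theorem~4.3]{SS04} constructed bounded stopping times $\phi_0<\phi_1<\cdots$ such that, with probability above $1-\ep$, the \emph{consecutive} pairs $(\phi_k,\phi_{k+1})$ have the same color. This result is also a basic tool in the proof by Simon, Solan, and Tomkowicz \cite{SST26} that multiplayer stopping games with integrable payoffs and a conditionally atomless filtration have $\ep$-equilibria. In the comment that follows their theorem, Shmaya and Solan ask whether \emph{all} pairs $(\phi_i,\phi_j)$ can be given the same color. Xu \cite{Xu} answered the question in a countable setting (see \cite[Section~3.8]{SST26}), and obtained a finite version with uniform bounds under additional finiteness assumptions.

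In this paper, we answer the question affirmatively for every discrete-time filtration. We prove the result for consistent finite colorings of $r$-tuples, for every $r$, and for Borel colorings of infinite sequences of stopping times. When the filtration is trivial, the latter statement is the theorem of Galvin and Prikry \cite{GP73}. We also show that stochastic Ramsey numbers exist: for colorings of $r$-tuples, any prescribed finite number of stopping times can be found before a stage that depends neither on the coloring nor on the filtered probability space.

The obstacle in passing to general filtrations is the loss of compactness. On an atomic sigma-algebra, the $[0,1]$-valued random variables form a compact set for convergence in probability. On any other sigma-algebra they do not, and a weak limit of random colors is a lottery over colors. The main new tool is a compactness theorem that removes this obstacle. Call a set of adapted processes \emph{stable} if any two of its elements can be pasted, from any stage on, along an event known at that stage, after which the earlier coordinates may be chosen anew. This is the property enjoyed by the solutions of a backward induction. We show that every downward directed family of nonempty stable sets has a cluster point in probability, even if the processes have uncountably many $[0,1]$-valued coordinates at each stage.

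The same loss of compactness is a standard reason for adding public randomization to dynamic games \cite{NR92,HRR95}. For discounted stochastic games with finitely many expected-utility maximizers, Mertens and Parthasarathy \cite{MP03} avoid public randomization by working with finite-dimensional vectors of continuation payoffs; see \cite{MS07} for continuous payoffs. Our compactness theorem needs no finite-dimensional summary of the future. It gives an exact equilibrium, in the almost sure sense, in games with any set of agents, compact convex metrizable action sets, and payoffs that are forward-looking, continuous in probability, and quasi-concave. This covers stochastic games with finite action sets and arbitrary states in which the players have continuous and quasi-concave preferences over the law of the payoff stream. These preferences may be time-inconsistent and need not be of the expected-utility type. Continuity excludes undiscounted games, so this result complements the results on approximate equilibria in \cite{SST26,Blackwell}.

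Several of our arguments have classical antecedents. For a single sigma-algebra, the compactness theorem is a form of the conditional Tychonoff theorem of \cite{DJKK16}, and is related to the measurable subsequence lemma of \cite{KS01}. Its proof adapts Gleason's device \cite{Gleason} of passing to a minimal closed set to obtain an irreducible map. Approximating a cluster value of one process along bounded stopping times goes back to \cite{AEI74}. Deriving partition theorems from an ultrafilter is standard; for Borel colorings see \cite{Louveau}.

Section~\ref{sec:model} contains the definitions and the main results. In Section~\ref{sec:prelim} we use the compactness theorem to construct an ultrafilter of stopping times, and in Section~\ref{sec:ramsey} we deduce the Ramsey theorems. The compactness theorem is proved in Section~\ref{sec:tych}, and the equilibrium theorem in Section~\ref{sec:eq}. Section~\ref{sec:disc} lists some remaining questions.

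\section{The Model and the Main Results}
\label{sec:model}

Let $\dN=\{0,1,\dots\}$. Throughout, $(\Omega,\calF,\prob)$ is a probability space, $(\calF_t)_{t\in\dN}$ is an arbitrary filtration, and $\calF_\infty=\vee_t\calF_t$.

\subsection{Colorings}

Denote by $T$ the set of bounded stopping times, and let $T_k:=\{\tau\in T\colon\tau>k\}$. Equalities and inequalities between stopping times are understood pointwise. A \emph{chain} is a finite or infinite sequence $\tau_0<\tau_1<\cdots$ in $T$. For a chain $\phi$ and a set $a$ of indices, $\phi_a$ is the subchain $(\phi_k)_{k\in a}$.

\begin{definition}[Coloring]
\label{def:coloring}
Let $C\subset\dN$ be a finite set of colors and let $r\ge1$. A \emph{coloring of order $r$} assigns to every chain $s=(\tau_0,\dots,\tau_{r-1})$ an $\calF_{\tau_0}$-measurable random variable $f(s)$ with values in $C$, and satisfies the following \emph{consistency} condition. If $D\in\calF_t$, $\tau_0=t$ on $D$, and $s=s'$ on $D$, then $f(s)=f(s')$ a.s.\ on $D$.
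\end{definition}

Every consistent NT function of \cite[Definition~4.2]{SS04} with values in $C$ defines a coloring of order $2$.

\begin{example}[The role of the two requirements]
Let the filtration be generated by fair coin tosses $(\xi_t)$. The rule $f(\tau_0,\tau_1)=\xi_{\tau_0+1}$ is consistent, but is not $\calF_{\tau_0}$-measurable. The rule $f(\tau_0,\tau_1)=\xi_m$, where $m=\min_\omega\tau_0(\omega)$, is $\calF_{\tau_0}$-measurable and ignores $\tau_1$, but is not consistent in $\tau_0$. Under either rule, the colors of the consecutive pairs of any chain are independent fair bits.
\end{example}

A coloring of order $r$ can be applied to an infinite chain, by reading its first $r$ entries.

\begin{definition}[Borel coloring]
Consider the maps that assign a $C$-valued random variable to every infinite chain. The \emph{Borel colorings} form the smallest class of such maps that contains the colorings of finite order and is closed under suprema and infima of sequences, taken pointwise in the chain and in $\omega$.
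\end{definition}

\subsection{Stable Sets}

For a sigma-algebra $\mathcal G$, let $L(\mathcal G)$ be the space of $\mathcal G$-measurable $[0,1]$-valued random variables, modulo null sets, with the complete metric $\E|x-y|$. Let $J$ be any set of indices, each having a \emph{level} $\ell(j)\in\dN\cup\{\infty\}$. Write $J_{\le t}$, $J_{\ge t}$, $J_\infty$, and so on, for the sets of indices with the indicated levels. For $H\subseteq J$ let
\[
X_H:=\prod_{j\in H}L(\calF_{\ell(j)}),\qquad X:=X_J,
\]
with the product topology. The restriction of $x$ to $H$ is $x_H$. For a finite set $F$ of indices, $d_F(x,y)$ is the random variable $\sum_{j\in F}|x_j-y_j|$.

\begin{definition}[Stable set, stable base]
Let $t\in\dN$. A set $S\subseteq X$ is \emph{$t$-stable} if for all $x,x'\in S$ and $D\in\calF_t$ there is $x''\in S$ such that
\[
x''_j=\one_Dx_j+\one_{D^c}x'_j,\qquad\forall j\in J_{\ge t}.
\]
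It is \emph{stable} if it is $t$-stable for every $t\in\dN$. A \emph{stable base} is a nonempty, downward directed family $\calS$ of nonempty subsets of $X$ such that, for every $t\in\dN$, each member of $\calS$ contains a $t$-stable member of $\calS$.
\end{definition}

Nothing is required of the coordinates of $x''$ at levels below $t$.

\begin{definition}[Attainable point]
Given a stable base $\calS$, a point $y\in X_H$ is \emph{attainable} if $\inf_{x\in S}\E\,d_F(x,y)=0$ for every $S\in\calS$ and every finite $F\subseteq H$. The attainable points of $X$, that is, the points of $\bigcap_{S\in\calS}\overline S$, are the \emph{cluster points} of $\calS$.
\end{definition}

\subsection{Forward-Looking Games}

We describe games in agent form: each agent moves once. In applications, an agent is a player together with a history of actions.

\begin{definition}[Forward-looking game]
A \emph{forward-looking game} has an arbitrary set of agents. Agent $j$ has a stage $\ell(j)\in\dN$ and a nonempty compact convex action set $K_j\subseteq[0,1]^{\dN}$. Her \emph{strategies} are the $\calF_{\ell(j)}$-measurable $K_j$-valued random variables, modulo null sets. Her payoff under a strategy profile $x$ is an $\calF_{\ell(j)}$-measurable real random variable $u_j(x)$, and the following conditions hold.
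\begin{itemize}
\item[G1)] If $D\in\calF_{\ell(j)}$, and $x_i=x'_i$ a.s.\ on $D$ for every agent $i$ with $\ell(i)\ge\ell(j)$, then $u_j(x)=u_j(x')$ a.s.\ on $D$.
\item[G2)] $u_j$ is continuous, where strategies and payoffs carry the topology of convergence in probability, and profiles carry the product topology.
\item[G3)] $u_j(\beta x_j+(1-\beta)x'_j,x_{-j})\ge\min\{u_j(x),u_j(x'_j,x_{-j})\}$ a.s., for all $x$, $x'_j$, and $\beta\in[0,1]$.
\end{itemize}
Agent $j$ \emph{best responds} at $x$ if $u_j(x)\ge u_j(x'_j,x_{-j})$ a.s.\ for each of her strategies $x'_j$. An \emph{equilibrium} is a profile at which all agents best respond.
\end{definition}

\subsection{Main Results}

The case $r=2$ of the first result answers the question of \cite{SS04}.

\begin{theorem}[Stochastic Ramsey theorem]
\label{thm:ramsey}
For every coloring $f$ of order $r$ and every $\ep>0$ there is an infinite chain $\phi$ such that
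\[
\prob\bigl(f(\phi_a)\text{ is the same for all }a\subset\dN\text{ with }|a|=r\bigr)>1-\ep.
\]
\end{theorem}

The common color may be random. By \cite[Example~4.4]{SS04}, probability $1$ cannot be achieved in general.

\begin{theorem}[Stochastic Galvin--Prikry theorem]
\label{thm:gp}
For every Borel coloring $f$ and every $\ep>0$ there are an infinite chain $\phi$ and an event of probability above $1-\ep$ on which $f(\phi_M)$ is the same for all infinite sets $M\subseteq\dN$.
\end{theorem}

\begin{theorem}[Stochastic Ramsey numbers]
\label{thm:finite}
For all positive integers $c$ and $r\le k$, and every $\ep>0$, there is $N=N(c,r,k,\ep)$ with the following property. For every filtered probability space and every coloring $f$ of order $r$ with $c$ colors, there are stopping times $\phi_0<\dots<\phi_{k-1}\le N$ whose subchains of length $r$ all have the same color with probability above $1-\ep$.
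\end{theorem}

These theorems follow from the next one.

\begin{theorem}[Tychonoff's theorem for filtrations]
\label{thm:tych}
Let $\calS$ be a stable base. If all levels are finite, then $\calS$ has a cluster point. In general, every attainable point of $X_{J_\infty}$ extends to a cluster point of $\calS$.
\end{theorem}

Theorem~\ref{thm:tych} also has the following consequence for games.

\begin{theorem}[Existence of equilibrium]
\label{thm:eq}
Every forward-looking game has an equilibrium.
\end{theorem}

\subsection{Sketch of the Proofs}

\paragraph{The Ramsey theorems.}
We attach to a stopping time $\tau$ the values of all local functions of $\tau$ and of all adapted processes stopped at $\tau$. Theorem~\ref{thm:tych} gives a single ultrafilter along which all these values converge in probability. We can then take limits in the arguments of a coloring one at a time, from last to first. Each limit is a new coloring that depends on the ultrafilter, which is why uncountably many functions are handled in advance. A chain chosen along the ultrafilter has the required property by the Borel--Cantelli lemma.

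\paragraph{The compactness theorem.}
When there are finitely many levels, a cluster point is built from the last level backward. With infinitely many levels there is nowhere to start. We pass instead to a minimal compatible sequence of closed stable sets, one for each horizon. Minimality implies that any open condition can be enforced by an open condition on arbitrarily late coordinates. We can therefore fix one coordinate, together with countably many others, without destroying stability. By minimality again, all the sets are singletons.

\paragraph{The equilibrium theorem.}
By backward induction, the profiles at which a given finite set of agents best respond form a nonempty closed stable set. Theorem~\ref{thm:tych} gives a point common to all these sets.

\section{Preliminaries}
\label{sec:prelim}

In this section we construct the ultrafilter. We take Theorem~\ref{thm:tych} for granted; its proof uses only the observations in Section~\ref{sec:obs}.

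\subsection{Simple Observations}
\label{sec:obs}

The essential supremum of a uniformly bounded family of random variables is the supremum of a countable subfamily. If the family is directed upward, the expectation of its essential supremum is the supremum of the expectations \cite[Section~VI-1]{Neveu}. The symmetric statements hold for essential infima.

The attainable points of $X_H$ form a closed set. A point is attainable if and only if its restrictions to finite sets are attainable. The unique point of $X_\varnothing$ is attainable, so the first assertion of Theorem~\ref{thm:tych} is a special case of the second.

\subsection{Simultaneous Limits of Adapted Processes}

\begin{lemma}
\label{lem:infinity}
One can assign to every adapted $[0,1]$-valued process $z$ a variable $w_z\in L(\calF_\infty)$ such that, for every finite set $F$ of such processes and every $k\in\dN$,
\[
\inf_{\tau\in T_k}\sum_{z\in F}\E|z_\tau-w_z|=0.
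\]
\end{lemma}

\begin{proof}
A \emph{time set} is a random subset $R$ of $\dN$ with $\{t\in R\}\in\calF_t$ for every $t$. By Zorn's lemma, there is a maximal family $\calR$ of time sets whose finite intersections are a.s.\ infinite. It is closed under finite intersections, and it contains every time set whose intersection with each member of $\calR$ is a.s.\ infinite. Set
\[
z^R:=\limsup_{t\to\infty,\ t\in R}z_t,\qquad w_z:=\essinf_{R\in\calR}z^R.
\]

Fix $\delta>0$. The family $(z^R)_{R\in\calR}$ is directed downward, so $\E[z^R-w_z]<\delta$ for some $R\in\calR$. Let
\[
Q:=\{t\colon z_t>\E[w_z\mid\calF_t]-\delta\}.
\]
We have $\E[w_z\mid\calF_t]\to w_z$ a.s., and $z^{R'}\ge w_z$ a.s.\ for every $R'\in\calR$. Hence $Q\cap R'$ is a.s.\ infinite for every $R'\in\calR$, and so $Q\in\calR$. Moreover,
\[
\limsup_{t\to\infty,\ t\in R\cap Q}|z_t-w_z|\le\delta+z^R-w_z\quad\text{a.s.}
\]
Let $R^*\in\calR$ be the intersection of the sets $R\cap Q$ obtained for the processes $z\in F$, and let $\sigma_n$ be the first element of $R^*$ after $n$. By Fatou's lemma, $\limsup_n\E|z_{\sigma_n}-w_z|\le2\delta$ for all $z\in F$. Choose $n\ge k$ large, and then $n'>n$ large. The stopping time $\tau=\sigma_n\wedge n'$ lies in $T_k$ and satisfies $\E|z_\tau-w_z|<3\delta$ for all $z\in F$.
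\end{proof}

\subsection{An Ultrafilter of Stopping Times}

A map $g\colon T\to L(\calF_t)$ is \emph{$t$-local} if $g(\tau)=g(\tau')$ a.s.\ on $D$ whenever $D\in\calF_t$ and $\tau=\tau'$ on $D$.

\begin{proposition}
\label{prop:U}
There is an ultrafilter $\calU$ on $T$ that contains all the sets $T_k$ and has the following properties.
\begin{enumerate}[(i)]
\item For every adapted $[0,1]$-valued process $z$, the variables $z_\tau$ converge in $L^1$ along $\calU$.
\item For every $t\in\dN$ and every $t$-local map $g$, the variables $g(\tau)$ converge in $L^1$ along $\calU$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $J$ contain an index $z$ of level $\infty$ for every adapted $[0,1]$-valued process $z$, and an index $(t,g)$ of level $t$ for every $t$-local map $g$. Define $\Phi\colon T\to X$ by $\Phi(\tau)_z=z_\tau$ and $\Phi(\tau)_{(t,g)}=g(\tau)$.

Let $t\le k$, $\tau,\tau'\in T_k$, and $D\in\calF_t$. Then $\tau'':=\one_D\tau+\one_{D^c}\tau'$ belongs to $T_k$. At all levels from $t$ on, $\Phi(\tau'')$ agrees with $\Phi(\tau)$ on $D$ and with $\Phi(\tau')$ on $D^c$. Thus $\Phi(T_k)$ is $t$-stable, and $\{\Phi(T_k)\colon k\in\dN\}$ is a stable base.

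By Lemma~\ref{lem:infinity}, $(w_z)_z$ is attainable. By Theorem~\ref{thm:tych}, it extends to a cluster point $y$. The sets $\{\tau\in T_k\colon\E\,d_F(\Phi(\tau),y)<\delta\}$, for $k\in\dN$, finite $F\subseteq J$, and $\delta>0$, have the finite intersection property. Any ultrafilter that contains them has the required properties.
\end{proof}

\section{Proofs of Theorems~\ref{thm:ramsey}--\ref{thm:finite}}
\label{sec:ramsey}

Fix an ultrafilter $\calU$ as in Proposition~\ref{prop:U}. We write $\lim_\calU$ for the limit in probability as $\tau$ varies along $\calU$. For a finite chain $s$, the sequence $(s,\tau)$ is a chain for all $\tau$ in some $T_k$.

\subsection{Limits of Colorings}

\begin{lemma}
\label{lem:limit}
If $f$ is a coloring of order $r+1\ge2$, then $(\Lambda f)(s):=\lim_\calU f(s,\tau)$ exists for every chain $s$ of length $r$, and $\Lambda f$ is a coloring of order $r$. If $f$ is a coloring of order $1$, then $\lim_\calU f(\tau)$ exists.
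\end{lemma}

\begin{proof}
Let $s=(\tau_0,\dots,\tau_{r-1})$ be bounded by $k$. For every $t\le k$ and every color $b$, the map that sends $\tau$ to the indicator of
\[
\{\tau_0=t,\ f(s,\tau\vee(k+1))=b\}
\]
is $t$-local, by consistency. By Proposition~\ref{prop:U}(ii), it converges to the indicator of an event in $\calF_t$. Hence $(\Lambda f)(s)$ exists and has a $C$-valued $\calF_{\tau_0}$-measurable version. If $s$, $s'$, and $D$ are as in Definition~\ref{def:coloring}, then $f(s,\tau)=f(s',\tau)$ a.s.\ on $D$ for all sufficiently late $\tau$. So $\Lambda f$ is consistent.

If $f$ has order $1$, let $z_t$ be the color of the constant stopping time $t$. Consistency on the events $\{\tau=t\}$ gives $f(\tau)=z_\tau$ a.s., and Proposition~\ref{prop:U}(i) applies after rescaling.
\end{proof}

A \emph{labeling} is a map $Y$ on the nonempty finite chains whose restriction to the chains of each length is a coloring. Labelings are compared almost surely at each chain. By Lemma~\ref{lem:limit}, $\Lambda$ is a monotone map from labelings to labelings. A labeling is \emph{harmonic} if $\Lambda Y=Y$. In that case we set $Y(\varnothing):=\lim_\calU Y(\tau)$, so that
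\begin{equation}
\label{eq:harm}
\lim_\calU\prob\bigl(Y(s,\tau)\ne Y(s)\bigr)=0
\end{equation}
for every finite chain $s$, including the empty one.

\subsection{Generic Chains and the Proof of Theorem~\ref{thm:ramsey}}

A \emph{rule} assigns a set $W(s)\in\calU$ to every finite chain $s$. An infinite chain $\phi$ \emph{obeys} $W$ if $\phi_k\in W(\phi_0,\dots,\phi_{k-1})$ for all sufficiently large $k$. Since $\calU$ contains the sets $T_k$, every rule is obeyed by some chain.

We say that a statement holds for \emph{generic} $\phi$ if there is a rule such that the statement holds for every chain that obeys it. If each of countably many statements holds for generic $\phi$, then so does their conjunction. Indeed, given rules $W_0,W_1,\dots$, use $\bigcap_{i\le k}W_i(s)$ for chains $s$ of length $k$.

\begin{lemma}
\label{lem:BC}
Suppose that an event $B(s,\tau)$ is given for every nonempty finite chain $(s,\tau)$, and that $\lim_\calU\prob(B(s,\tau))=0$ for every $s$. Then for generic $\phi$, almost surely, only finitely many of the events $B(\phi_a,\phi_k)$, with $k\in\dN$ and $a\subseteq\{0,\dots,k-1\}$, occur.
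\end{lemma}

\begin{proof}
Let $W(\phi_0,\dots,\phi_{k-1})$ be the set of $\tau$ that extend this chain and satisfy $\sum_a\prob(B(\phi_a,\tau))<2^{-k}$, where $a$ ranges over the subsets of $\{0,\dots,k-1\}$. This set belongs to $\calU$. Apply the Borel--Cantelli lemma.
\end{proof}

\begin{lemma}
\label{lem:harm}
Let $Y$ be a harmonic labeling. For generic $\phi$ there is an a.s.\ finite random variable $K$ such that, almost surely,
\begin{enumerate}[(i)]
\item $Y(\phi_a)=Y(\varnothing)$ for every finite set $a\subset\{K,K+1,\dots\}$;
\item for every infinite $M\subseteq\dN$, the sequence $Y(\phi_{M\cap[0,k]})$ is constant for $k\ge K$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:harm} and Lemma~\ref{lem:BC}, there is an a.s.\ finite $K$ such that $Y(\phi_a,\phi_k)=Y(\phi_a)$ whenever $k\ge K$ and $a\subseteq\{0,\dots,k-1\}$. Both assertions follow by appending one stopping time at a time.
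\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ramsey}]
On chains of length at least $r$, let $Y$ be the color of the first $r$ entries. On chains of length $r-i$, for $1\le i<r$, let $Y=\Lambda^if$. Then $Y$ is a harmonic labeling. Take $\phi$ and $K$ as in Lemma~\ref{lem:harm}, and choose $k_0$ with $\prob(K\le k_0)>1-\ep$. By Lemma~\ref{lem:harm}(i), the chain $(\phi_k)_{k\ge k_0}$ has the required property.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gp}}

Let $f$ assign a $\{0,1\}$-valued random variable to every infinite chain. Call $f$ \emph{regular} if there is a $\{0,1\}$-valued harmonic labeling $Y$ such that, for generic $\phi$, on an event of probability $1$,
\begin{equation}
\label{eq:regular}
f(\phi_M)=\lim_{k\to\infty}Y(\phi_{M\cap[0,k]})\qquad\text{for all infinite }M\subseteq\dN.
\end{equation}

\medskip
\noindent\textbf{Step 1: Reduction to increasing suprema.}

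Every $\{0,1\}$-valued coloring of finite order is regular, with the labeling used in the proof of Theorem~\ref{thm:ramsey}. If $f$ and $f'$ are regular, with labelings $Y$ and $Y'$, then $1-f$ and $\max\{f,f'\}$ are regular, with the harmonic labelings $1-Y$ and $\max\{Y,Y'\}$. We show below that the supremum of a sequence of regular maps is regular. The same then holds for the infimum.

Since $C$ is finite, it follows that $\one_{\{f\ge b\}}$ is regular for every Borel coloring $f$ and every $b\in C$. Choose one chain $\phi$ that satisfies \eqref{eq:regular} and the conclusion of Lemma~\ref{lem:harm} for all these finitely many maps and their labelings. Let $K$ be the largest of the corresponding random indices. Almost surely, $f(\phi_M)$ is the same for all infinite $M\subseteq\{K,K+1,\dots\}$. Deleting finitely many entries of $\phi$ proves the theorem.

Let then $f=\sup_{i\in\dN}f_i$, where $f_i$ is regular with labeling $Y_i$. Passing to finite maxima, we may assume that $Y_0\le Y_1\le\cdots$.

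\medskip
\noindent\textbf{Step 2: The labeling of $f$.}

Continue the sequence $(Y_i)$ through the infinite ordinals by
\[
Y_\alpha(s):=\esssup_{\beta<\alpha}Y_\beta(s)\ \text{ for limit }\alpha,
\qquad Y_{\alpha+1}:=\Lambda Y_\alpha\ \text{ for infinite }\alpha.
\]
Essential suprema preserve measurability and consistency, so each $Y_\alpha$ is a labeling. Since $\Lambda$ is monotone, transfinite induction shows that the sequence is nondecreasing and that $Y_\alpha\le\Lambda Y_\alpha$ for every $\alpha$. The labelings form a set, so $Y_{\gamma+1}=Y_\gamma$ for some infinite ordinal $\gamma$. The labeling $Y:=Y_\gamma$ is harmonic.

\medskip
\noindent\textbf{Step 3: Ranks.}

Fix a nonempty finite chain $s$. The events $\{Y_0(s)=1\}$ and $\{Y_\alpha(s)=0,\ Y_{\alpha+1}(s)=1\}$, for $\alpha<\gamma$, are pairwise a.s.\ disjoint. Hence only countably many of them have positive probability. On these countably many events set $\rho(s):=0$ and $\rho(s):=\alpha+1$, respectively, and elsewhere set $\rho(s):=\gamma+1$. The rank $\rho(s)$ takes countably many values, none of which is a limit ordinal. By transfinite induction,
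\begin{equation}
\label{eq:rank}
\{\rho(s)\le\alpha\}=\{Y_\alpha(s)=1\}\quad\text{a.s.},\qquad\forall\alpha\le\gamma.
\end{equation}
Let $B(\varnothing,\tau):=\varnothing$, and for nonempty $s$ let
\begin{align*}
B(s,\tau):={}&\{\rho(s)\text{ is finite and }\rho(s,\tau)>\rho(s)\}\\
&\cup\{\rho(s)\text{ is infinite},\ \rho(s)\le\gamma,\text{ and }\rho(s,\tau)\ge\rho(s)\}.
\end{align*}
On $\{\rho(s)=i\}$, with $i$ finite, we have $\lim_\calU Y_i(s,\tau)=Y_i(s)=1$, whereas $B(s,\tau)$ a.s.\ implies $Y_i(s,\tau)=0$. On $\{\rho(s)=\alpha+1\}$, with $\alpha<\gamma$ infinite, we have $\lim_\calU Y_\alpha(s,\tau)=Y_{\alpha+1}(s)=1$, whereas $B(s,\tau)$ a.s.\ implies $Y_\alpha(s,\tau)=0$. Outside an event of arbitrarily small probability, $\rho(s)$ takes finitely many values. Therefore $\lim_\calU\prob(B(s,\tau))=0$.

\medskip
\noindent\textbf{Step 4: $f$ is regular.}

For generic $\phi$, the following hold on one event of probability $1$: the conclusion of Lemma~\ref{lem:BC} for the events of Step~3; Lemma~\ref{lem:harm}(ii) for $Y$; Eq.~\eqref{eq:regular} for all pairs $(f_i,Y_i)$; and Eq.~\eqref{eq:rank} for all finite subchains of $\phi$ and all $\alpha\in\dN\cup\{\gamma\}$. Fix a point of this event and an infinite set $M$. Let $s_n$ consist of the first $n$ entries of $\phi_M$. The sequence $Y(s_n)$ is eventually constant.

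If the constant is $0$, then $Y_i(s_n)=0$ for all $i$ and all large $n$. Hence $f_i(\phi_M)=0$ for all $i$, and $f(\phi_M)=0$.

If the constant is $1$, then $\rho(s_n)\le\gamma$ for all large $n$. From some point on these ranks do not increase, and they strictly decrease as long as they are infinite. They are therefore eventually equal to some finite $i$. Then $Y_i(s_n)=1$ for all large $n$, so $f_i(\phi_M)=1$ and $f(\phi_M)=1$. This proves \eqref{eq:regular}. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

\noindent\textbf{Step 1: Theorem~\ref{thm:ramsey} for subalgebras.}

Let $\calA_0\subseteq\calA_1\subseteq\cdots$ be algebras such that $\calA_t\subseteq\calF_t$ and every event in $\calF_t$ is a.s.\ equal to an event in $\calA_t$. Restrict $T$ to the stopping times with $\{\tau=t\}\in\calA_t$ for all $t$, and require consistency and $t$-locality only for $D\in\calA_t$. Theorem~\ref{thm:ramsey} remains true in this setting, with two changes in its proof.

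In Lemma~\ref{lem:infinity}, choose $D_t\in\calA_t$ a.s.\ equal to $\{\tau=t\}$ for $k<t\le n'$. Replace $\tau$ by the first such $t$ for which $D_t$ occurs, or by $n'$ if there is none. In Proposition~\ref{prop:U}, replace $D$ by an a.s.\ equal event in $\calA_t$ before pasting. The remaining arguments invoke consistency only on events of the form $D\cap\{\tau=t\}$ with $D\in\calA_t$, and these belong to $\calA_t$.

\medskip
\noindent\textbf{Step 2: An ultraproduct.}

Suppose the theorem fails for some $c,r,k,\ep$. For every $N$ choose a filtered space $(\Omega^N,\calF^N,\prob^N,(\calF^N_t))$ and a coloring $f^N$, with colors in $\{1,\dots,c\}$, for which the bound $N$ fails. Let $\calV$ be a nonprincipal ultrafilter on $\dN$, and let $\Omega$ be the ultraproduct of the sets $\Omega^N$. Let $\calA$ and $\calA_t$ be the algebras of ultraproducts of events in $\calF^N$ and in $\calF^N_t$, respectively. By Loeb's theorem \cite{Loeb}, the set function $\lim_\calV\prob^N$ on $\calA$ extends to a probability measure $\prob$ on $\sigma(\calA)$, and every event in $\calF_t:=\sigma(\calA_t)$ is a.s.\ equal to an event in $\calA_t$.

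A stopping time allowed in Step~1 is the ultraproduct of stopping times $\tau^N$ with the same bound, and any two such representations agree for $\calV$-almost every $N$. By {\L}o\'s's theorem, an inequality between two such stopping times, or their equality on an event in $\calA_t$, holds for the representatives for $\calV$-almost every $N$. Hence the ultraproduct $f$ of the colorings $f^N$ is a coloring in the sense of Step~1.

By Step~1, there are $\phi_0<\dots<\phi_{k-1}$, bounded by some $N_0$, whose subchains of length $r$ have the same color with probability above $1-\ep$. This event is the ultraproduct of the corresponding events for $f^N$ and $(\phi^N_i)_{i<k}$. So for $\calV$-almost every $N$, and in particular for some $N\ge N_0$, the chain $(\phi_i^N)_{i<k}$ contradicts the choice of $f^N$. \qed

\section{Proof of Theorem~\ref{thm:tych}}
\label{sec:tych}

\subsection{Backward Extension}

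The first lemma shows that an attainable point can be extended toward the past. The explicit formula in part~(b) will be needed later.

\begin{lemma}
\label{lem:ext}
Let $\calS$ be a stable base, let $t\in\dN$ and $H\subseteq J_{\ge t}$, and let $y\in X_H$ be attainable.
\begin{enumerate}[(a)]
\item If $y'\in X_H$ is attainable and $D\in\calF_t$, then $\one_Dy+\one_{D^c}y'$ is attainable.
\item Let $j\notin H$ have level $t$. For $S\in\calS$, finite $F\subseteq H$, and $\lambda\ge1$, set
\[
m(S,F,\lambda):=\esssup_{x\in S}\bigl(x_j-\lambda\E[d_F(x,y)\mid\calF_t]\bigr).
\]
The extension of $y$ by $y_j:=\essinf_{S,F,\lambda}m(S,F,\lambda)$ is an attainable point of $X_{H\cup\{j\}}$.
\item The point $y$ extends to an attainable point of $X_{H\cup J_{\le t}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), approximate $y$ and $y'$ within a $t$-stable member of $\calS$, and paste the approximations along $D$.

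We turn to (b). Clearly $m(S,F,\lambda)\le1$. Since $y$ is attainable, $\E[d_F(x,y)\mid\calF_t]$ tends to $0$ a.s.\ along some sequence in $S$, so $m(S,F,\lambda)\ge0$. Thus $y_j\in L(\calF_t)$.

The variable $m(S,F,\lambda)$ decreases when $S$ shrinks and when $F$ or $\lambda$ grows. Hence, given $S_0\in\calS$, a finite $F_0\subseteq H$, and $\delta>0$, there are a $t$-stable $S\subseteq S_0$ in $\calS$, a finite $F\supseteq F_0$, and $\lambda\ge1$ such that $m:=m(S,F,\lambda)$ satisfies $\E[m-y_j]<\delta$. Since $S$ is $t$-stable and $F\cup\{j\}\subseteq J_{\ge t}$, the family that defines $m(S,F,2\lambda)$ is directed upward. As $m(S,F,2\lambda)\ge y_j$, there is $x\in S$ such that
\[
\E[x_j-2\Delta]>\E y_j-\delta,\qquad\text{where }\Delta:=\lambda\E[d_F(x,y)\mid\calF_t].
\]
On the other hand, $x_j-\Delta\le m$. Subtracting gives $\E\Delta<2\delta$, and so $\E\,d_{F_0}(x,y)<2\delta$. Moreover, $\E(x_j-y_j)^+\le\E[m-y_j+\Delta]<3\delta$ and $\E[x_j-y_j]>-\delta$. Hence $\E|x_j-y_j|<7\delta$, which proves (b).

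For (c), use Zorn's lemma to choose a maximal attainable extension of $y$ by coordinates of level $t$. By (b), it contains all of them. Repeat for the levels $t-1,\dots,0$.
\end{proof}

Write $X_{\le m}$ for $X_{J_{\le m}}$.

\begin{lemma}
\label{lem:horizon}
Let $m\in\dN$.
\begin{enumerate}[(a)]
\item Let $\calS$ be a stable base and let $w\in X_{J_\infty}$ be attainable. The set of $y\in X_{\le m}$ such that $(y,w)$ is attainable is nonempty, closed, and stable.
\item In $X_{\le m}$, the closure of a nonempty stable set is stable. The intersection of a totally ordered family of nonempty closed stable sets is nonempty, closed, and stable.
\end{enumerate}
\end{lemma}

\begin{proof}
The set in (a) is closed, and it is nonempty by Lemma~\ref{lem:ext}(c). Let $y,y'$ belong to it, and let $D\in\calF_t$ with $t\le m$. Restrict $(y,w)$ and $(y',w)$ to the levels from $t$ on, paste them by Lemma~\ref{lem:ext}(a), and extend the result by Lemma~\ref{lem:ext}(c). The pasting does not change $w$, so the set is $t$-stable. For $t>m$ there is nothing to prove. Part~(b) is part~(a) for the index set $J_{\le m}$, with the given set or family as the base.
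\end{proof}

\subsection{Minimal Towers}

A \emph{tower} is a sequence $(A_m)_{m\in\dN}$ of nonempty closed stable sets $A_m\subseteq X_{\le m}$ such that every point of $A_{m+1}$ restricts to a point of $A_m$. Towers are ordered by inclusion of all their terms.

\begin{proposition}
\label{prop:tower}
All the sets in a minimal tower are singletons.
\end{proposition}

Theorem~\ref{thm:tych} follows from this proposition. Indeed, the sets in Lemma~\ref{lem:horizon}(a) form a tower. By Lemma~\ref{lem:horizon}(b) and Zorn's lemma, it contains a minimal tower. The points of the minimal tower extend one another, and together with $w$ they define a point of $X$. All finite restrictions of this point are attainable, so it is a cluster point.

\subsection{Proof of Proposition~\ref{prop:tower}}

Fix a minimal tower $(A_m)$. The indices of level $\infty$ play no role, so we assume that there are none. Let $\widehat A_m$ be the set of $x\in X$ whose restriction to $J_{\le m}$ lies in $A_m$. These sets decrease and are stable. From now on, ``attainable'' refers to the stable base $\{\widehat A_m\colon m\in\dN\}$, unless another base is specified.

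A \emph{condition} is a triple $p=(F,v,\delta)$, where $F\subseteq J$ is finite, $v\in X_F$ is attainable, and $\delta>0$. We call $F$ the \emph{support} of $p$. A point $x$ whose coordinates include $F$ \emph{satisfies} $p$ if $\E\,d_F(x,v)<\delta$. A condition $q$ \emph{forces} $p$ if, for some $k$, every point of $\widehat A_k$ that satisfies $q$ also satisfies $p$. This relation is reflexive and transitive.

\medskip
\noindent\textbf{Step 1: $A_m$ is the set of attainable points of $X_{\le m}$.}

Attainable points lie in $A_m$ because $A_m$ is closed. Conversely, let $B_m$ be the closure of the set of restrictions to $J_{\le m}$ of points of $A_{m+1}$. Restriction preserves stability, so by Lemma~\ref{lem:horizon}(b), $(B_m)$ is a tower contained in $(A_m)$. By minimality, $B_m=A_m$. By iteration, the restrictions of points of $A_k$ are dense in $A_m$ for every $k\ge m$.

\medskip
\noindent\textbf{Step 2: For every $n$, every condition is forced by a condition supported in $J_{\ge n}$.}

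By transitivity, it suffices to show that a condition $p=(F,v,\delta)$ with $F\subseteq J_{\ge t}$ is forced by a condition supported in $J_{>t}$. Choose $m\ge t$ with $F\subseteq J_{\le m}$, and set
\[
e(x):=\E[d_F(x,v)\mid\calF_t].
\]
The map $e$ is continuous. Since $F\subseteq J_{\ge t}$, pasting two points at any stage $t'\le t$ pastes their values of $e$. For $k\ge m$, $z\in A_k$, finite $G\subseteq J_{>t}\cap J_{\le k}$, and $\lambda\ge1$, define
\[
M(k,z,G,\lambda):=\esssup_{x\in A_k}\bigl(e(x)-\lambda\E[d_G(x,z)\mid\calF_t]\bigr).
\]
Taking $x=z$ shows that this variable is nonnegative. Let $\eta\ge0$ be the essential infimum of all these variables.

\medskip
\noindent\textbf{Step 2.1: $\eta=0$.}

Let $B_k:=\{x\in A_k\colon e(x)\ge\eta\text{ a.s.}\}$ for $k\ge m$, and $B_k:=A_k$ for $k<m$. We claim that for $k\ge m$,
\begin{equation}
\label{eq:onto}
\text{every }z\in A_k\text{ agrees with some }x\in B_k\text{ at all levels above }t.
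\end{equation}
Add to $J_{\le k}$ an index $*$ of level $t$, let $c:=|F|+1$, and consider
\[
S:=\{(x,e(x)/c)\colon x\in A_k\}.
\]
This set is closed and stable. Apply Lemma~\ref{lem:ext}(b) to the base $\{S\}$, the restriction of $z$ to the levels above $t$, and the index $*$. The value assigned to $*$ is
\[
c^{-1}\essinf_{G,\lambda}M(k,z,G,c\lambda)\ge\eta/c.
\]
By Lemma~\ref{lem:ext}(c), the resulting point extends to a cluster point of $\{S\}$, which belongs to $S$. This proves \eqref{eq:onto}.

For $k\ge m$, the set $B_k$ is closed, and it is nonempty by \eqref{eq:onto}. It is $t'$-stable for $t'\le t$, because the values of $e$ are pasted. For $t'>t$, paste within $A_k$ and then apply \eqref{eq:onto}. Restriction maps $B_{k+1}$ into $B_k$ for every $k$. Thus $(B_k)$ is a tower, and by minimality $e\ge\eta$ on $A_m$. Since $v$ is attainable, $\inf_{x\in A_m}\E\,e(x)=0$. Hence $\eta=0$.

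\medskip
\noindent\textbf{Step 2.2: The forcing condition.}

Since $\eta=0$, there are finitely many variables $M_i=M(k_i,z^i,G_i,\lambda_i)$ with $\E\min_iM_i<\delta/4$. Let $k=\max_ik_i$, $G=\bigcup_iG_i$, and $\lambda=\max_i\lambda_i$. By Step~1, there are $\widetilde z^i\in A_k$ with $\sum_i\lambda_i\E\,d_{G_i}(z^i,\widetilde z^i)<\delta/4$. By monotonicity and the triangle inequality,
\[
M(k,\widetilde z^i,G,\lambda)\le M_i+\lambda_i\E[d_{G_i}(z^i,\widetilde z^i)\mid\calF_t].
\]
Choose an $\calF_t$-measurable partition $(D_i)$ such that the minimum of the variables $M_i$ is attained by $i$ on $D_i$. By stability, there is $z\in A_k$ that agrees with $\widetilde z^i$ on $D_i$ at all levels from $t$ on, for every $i$. Then $M(k,z,G,\lambda)=M(k,\widetilde z^i,G,\lambda)$ on $D_i$, and so $\E M(k,z,G,\lambda)<\delta/2$.

By Step~1, $q:=(G,z_G,\delta/(2\lambda))$ is a condition. If $x\in\widehat A_k$ satisfies $q$, then
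\[
\E\,d_F(x,v)=\E\,e(x)\le\E M(k,z,G,\lambda)+\lambda\E\,d_G(x,z)<\delta.
\]
Thus $q$ forces $p$.

\medskip
\noindent\textbf{Step 3: A point that is determined by each of its tails.}

Fix $j_0\in J$. We construct a countable set $H\ni j_0$ and an attainable point $y\in X_H$ with the following property.
\begin{itemize}
\item[($\dagger$)] If $u$ is an attainable point whose coordinates include $H$, and $u$ agrees with $y$ on $H\cap J_{\ge t}$ for some $t\in\dN$, then $u_H=y$.
\end{itemize}

Let $p_0$ be any condition with support $\{j_0\}$; one exists by Step~1. Given $p_n=(F_n,v^n,\delta_n)$, use Step~2 to choose a condition $q_n$ that is supported in $J_{\ge n}$ and forces $p_n$. Let $F_{n+1}$ be the union of the supports of $p_n$ and $q_n$. Take $k$ so large that $F_{n+1}\subseteq J_{\le k}$ and the forcing holds on $\widehat A_k$. Some $x\in\widehat A_k$ satisfies $q_n$, and hence also $p_n$. By Step~1, $v^{n+1}:=x_{F_{n+1}}$ is attainable. Choose $\delta_{n+1}\in(0,2^{-n})$ so small that
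\begin{equation}
\label{eq:nest}
\E\,d_{F_{n+1}}(u,v^{n+1})\le\delta_{n+1}\quad\Longrightarrow\quad u\text{ satisfies }p_n\text{ and }q_n,
\end{equation}
and set $p_{n+1}:=(F_{n+1},v^{n+1},\delta_{n+1})$.

Let $H:=\bigcup_nF_n$. By \eqref{eq:nest}, $v^{n'}$ satisfies $p_n$ whenever $n'\ge n$. So for every $j\in H$ the sequence $(v^n_j)_n$ is Cauchy; let $y_j$ be its limit. Every finite restriction of $y$ is a limit of attainable points, so $y$ is attainable. By \eqref{eq:nest}, $y$ satisfies all the conditions $p_n$ and $q_n$.

Let $u$ and $t$ be as in ($\dagger$), and let $n\ge t$. Then $u$ satisfies $q_n$. For every $k$, the point $u_{F_{n+1}}$ is a limit of restrictions of points of $\widehat A_k$. These points eventually satisfy $q_n$, and hence, when $k$ is large, also $p_n$. Therefore $\E\,d_{F_n}(u,v^n)\le\delta_n$, and $\E\,d_{F_n}(u,y)\le2\delta_n$. Letting $n\to\infty$ proves ($\dagger$).

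\medskip
\noindent\textbf{Step 4: Conclusion of the proof.}

Let $P_m$ be the set of attainable points of $X_{H\cup J_{\le m}}$ that extend $y$, and let $B_m$ be the set of their restrictions to $J_{\le m}$. The coordinates of points of $P_m$ at levels above $m$ are fixed, so $B_m$ is closed. Restriction maps $B_{m+1}$ into $B_m$, and $B_m\subseteq A_m$ by Step~1.

By Lemma~\ref{lem:ext}(c), the restriction of $y$ to $H\cap J_{\ge m}$ extends to an attainable point of $X_{H\cup J_{\le m}}$. By ($\dagger$), this point lies in $P_m$. So $B_m$ is nonempty.

Let $u,u'\in P_m$, $t\le m$, and $D\in\calF_t$. Restrict $u$ and $u'$ to the levels from $t$ on, and paste them along $D$. By Lemma~\ref{lem:ext}(a) and~(c), the result extends to an attainable point $u''\in X_{H\cup J_{\le m}}$. This point agrees with $y$ on $H\cap J_{\ge t}$, and so $u''\in P_m$ by ($\dagger$). Hence $B_m$ is stable.

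Thus $(B_m)$ is a tower, and $B_m=A_m$ by minimality. For $m\ge\ell(j_0)$, all points of $A_m$ therefore have the same coordinate $j_0$, namely $y_{j_0}$. Since $j_0$ was arbitrary, each $A_m$ is a singleton. \qed

\section{Proof of Theorem~\ref{thm:eq}}
\label{sec:eq}

\subsection{Existence of Equilibrium}

We first solve a single stage of a forward-looking game.

\begin{lemma}
\label{lem:stage}
Let $x$ be a profile, and let $F$ be a finite set of agents who move at stage $t$. The strategies of the agents in $F$ can be changed so that all of them best respond.
\end{lemma}

\begin{proof}
Let $K=\prod_{j\in F}K_j$, with a compatible metric $d$, and let $K^0$ be a product of countable dense subsets of the factors. For an $\calF_t$-measurable $K$-valued $p$, write $u_j(p)$ for the payoff of agent $j\in F$ when $x_F$ is replaced by $p$.

We claim that, almost surely, $p\mapsto u_j(p)(\omega)$ is uniformly continuous on the constants $p\in K^0$. Otherwise there are $\delta>0$ and a non-null event $D\in\calF_t$ on which, for every $n\ge1$, some pair in $K^0$ at distance at most $1/n$ has payoffs that differ by at least $\delta$. Let $S_n$ be the set of pairs $(p,q)$ of $\calF_t$-measurable $K$-valued variables such that $d(p,q)\le1/n$ a.s.\ and $|u_j(p)-u_j(q)|\ge\delta$ a.s.\ on $D$. Choosing on $D$ the first suitable pair in an enumeration, and using (G1), we see that $S_n\ne\varnothing$. Give all coordinates the level $t$. The decreasing sets $S_n$ are stable by (G1) and closed by (G2). By Theorem~\ref{thm:tych} they have a common point $(p,q)$. But then $p=q$, a contradiction.

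Let $U_j(\omega,\cdot)$ be the continuous extension of this function to $K$, and let it be $0$ on the exceptional null event. The identity $u_j(p)=U_j(\cdot,p(\cdot))$ holds a.s.\ for $K^0$-valued $p$ by (G1), and for all $p$ by (G2). Applying (G3) to points of $K^0$ and rational $\beta$, and using continuity, we see that $U_j(\omega,\cdot)$ is quasi-concave in $p_j$ for almost every $\omega$.

A game with finitely many players, compact convex action sets in locally convex spaces, and continuous payoffs that are quasi-concave in the player's own action has an equilibrium, by the fixed-point theorem of \cite{Fan,Glicksberg}. Hence, for almost every $\omega$, the minimum over $K$ of
\[
\sum_{j\in F}\Bigl(\max_{p'_j\in K_j}U_j(\omega,p'_j,p_{-j})-U_j(\omega,p)\Bigr)
\]
is $0$. This function is $\calF_t$-measurable in $\omega$ and continuous in $p$, so it has an $\calF_t$-measurable minimizer \cite[Theorem~18.19]{AB}. Replace $x_F$ by this minimizer.
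\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
Represent a strategy of agent $j$ by its countably many coordinates, each of level $\ell(j)$. The profiles then form a closed subset of a space $X$ in which all levels are finite. For a finite set $F$ of agents, let $S_F$ be the set of profiles at which every agent in $F$ best responds. These sets are closed by (G2), and $S_{F\cup F'}=S_F\cap S_{F'}$.

By (G1), a change of strategies at one stage does not affect the agents who move later. Applying Lemma~\ref{lem:stage} to the stages of the agents in $F$, in decreasing order, shows that $S_F\ne\varnothing$.

Let $x,x'\in S_F$ and $D\in\calF_t$. Paste $x$ and $x'$ along $D$ for all agents who move at stage $t$ or later, and keep $x$ for the others. By (G1), the agents in $F$ who move at stage $t$ or later still best respond. Applying Lemma~\ref{lem:stage} at the stages $t-1,\dots,0$ gives a point of $S_F$. Thus $S_F$ is stable.

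By Theorem~\ref{thm:tych}, the sets $S_F$ have a common point, which is an equilibrium.
\end{proof}

\subsection{Stochastic Games with Nonlinear Preferences}

Let $I$ be a finite set of players with finite action sets $A^i$, and let $A=\prod_iA^i$. For every action history $h\in A^t$ we are given an $\calF_t$-measurable density $\kappa_h\ge0$, with $\kappa_\varnothing=1$ and $\E[\kappa_{ha}\mid\calF_t]=\kappa_h$ for all $a\in A$. We are also given $\calF_t$-measurable stage payoffs $g_{ha}\in[-1,1]^I$. A behavior strategy of player $i$ assigns to every $h\in A^t$ an $\calF_t$-measurable mixed action $x^i_h$.

The densities describe how the actions affect the law of the environment. In a stopping game they are all equal to $1$. For a stochastic game with an arbitrary measurable state space and a given initial law, let $\prob$ be the law of the sequence of states under uniformly random actions, with its natural filtration. Then $\kappa_h$ is the density of the law of the first $t+1$ states when the actions $h$ are played.

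Let $\calZ=([-1,1]^I)^{\dN}$, and give the set $\Delta(\calZ)$ of its probability measures the weak topology. On $\{\kappa_h>0\}$, a profile $x$ induces a conditional law $\mu_h(x)\in\Delta(\calZ)$ of the stream of current and future payoffs. For a continuous function $\psi$ of the first $n+1$ payoffs,
\begin{equation}
\label{eq:law}
\int\psi\,d\mu_h(x)=\frac1{\kappa_h}\sum_{a_0,\dots,a_n\in A}
\E\Bigl[\kappa_{h_n}\,\psi(g_{h_1},\dots,g_{h_{n+1}})\prod_{k=0}^n\prod_{i\in I}x^i_{h_k}(a^i_k)\Bigm|\calF_t\Bigr],
\end{equation}
where $h_0=h$ and $h_{k+1}=h_ka_k$. At the history $h$, player $i$ evaluates this law by a real function $V^i_h(\omega,\mu)$.

\begin{corollary}
Suppose that, for every $i$ and every $h\in A^t$, the function $V^i_h$ is $\calF_t$-measurable in $\omega$, and continuous and quasi-concave in $\mu$. Then there is a profile $x$ of behavior strategies such that, for every $i$ and $h$, no change of $x^i_h$ increases $V^i_h(\cdot,\mu_h(x))$ on a non-null subset of $\{\kappa_h>0\}$.
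\end{corollary}

\begin{proof}
Let the agents be the pairs $(i,h)$, moving at the stage given by the length of $h$. The payoff of $(i,h)$ is $V^i_h(\cdot,\mu_h(x))$ on $\{\kappa_h>0\}$ and $0$ elsewhere. Condition (G1) follows from \eqref{eq:law}. By dominated convergence, \eqref{eq:law} is continuous in probability as a function of $x$. The functions $\psi$ are dense in the separable space $C(\calZ)$, so $\mu_h(x)$ is continuous in probability, and (G2) follows. Finally, $\mu_h(x)$ is affine in $x^i_h$, which gives (G3). Apply Theorem~\ref{thm:eq}.
\end{proof}

No relation between the functions $V^i_h$ at different histories is assumed. When each player maximizes her expected discounted payoff, the one-shot deviation principle turns the corollary into an almost sure, finite-action form of the theorem of \cite{MP03} on subgame-perfect equilibria.

\section{Discussion}
\label{sec:disc}

Public randomization serves two purposes in dynamic games. It lets the players coordinate on lotteries, and it represents weak limits of strategies. \cite{SST26} shows that in stopping games a conditionally atomless filtration can serve the first purpose. Theorem~\ref{thm:tych} concerns the second. When the approximate solutions form a stable base, a limit exists on the original filtration, whether that filtration is rich or not.

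Three questions remain. First, the proof of Theorem~\ref{thm:finite} gives no estimate of $N(c,r,k,\ep)$, and we do not know how this number compares with the classical Ramsey number. Second, we do not know whether Hindman's finite unions theorem has a stochastic version for every filtration. Its usual ultrafilter proof requires an idempotent ultrafilter, which Proposition~\ref{prop:U} does not provide. Third, Step~2 in the proof of Proposition~\ref{prop:tower} advances one stage at a time. We do not know whether Theorem~\ref{thm:tych} holds for arbitrary index sets when the levels are real numbers.

\end{document}
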